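# Memoryless Padding of $k$ Dependent Requests Is NP-Hard to Approximate below $k-1$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server may enlarge each file by a factor of at most $c$ to hide from a network observer which file it sends. For one request, optimal padding can be computed efficiently, but a visit to a website consists of $k$ dependent requests. We study memoryless padding schemes for an explicit list of such sessions. Rounding all sizes up to a geometric grid leaks at most $k$ bits more than the optimum. We prove that, for every fixed $k\ge2$ and rational $c>1$, guaranteeing $k-1-\varepsilon$ bits is NP-hard. This holds for deterministic and randomized schemes, and for Shannon leakage, Rényi-min leakage and the orders in between. The threshold $k-1$ is exact for randomized schemes when the files that open a session never occur later in one. For sufficiently long sessions, it is even NP-hard to distinguish an optimum of at most $\varepsilon k$ bits from one of at least $(1-\varepsilon)k$ bits. These are worst-case results, and our instances use a tower-type number $m$ of distinct sizes. In the other direction, for Shannon leakage and fixed $k$ and $\varepsilon$, we give a randomized polynomial-time algorithm that leaks at most $2^{O(\log^*m)}$ times the optimum, plus $\varepsilon k$.

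## I. Introduction

This paper asks how well a server can pad its files when the attacker observes a whole session of requests.

Encryption leaves the sizes of transferred files visible. Padding blurs these sizes at a cost in bandwidth, which is commonly limited by letting each file grow by a factor of at most $c$. For a single request, Reed and Reiter [RR21] showed how to minimize Shannon leakage under this constraint. Simon, Petrui, Pinzón and Palamidessi [SPPP22] did the same for Rényi-min leakage, which measures the success of an attacker with one guess.

The attack that motivates this work uses many requests. In the NodeJS example of [SPPP22], a website is recognized by the collection of packages that it loads. Reed and Reiter describe the restriction to independent retrievals as perhaps the most significant limitation of their results. The natural goal is therefore an algorithm that pads optimally, or nearly so, for sessions of $k$ dependent requests.

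There is a simple baseline. To protect the identity of servers, [SPPP22] proposes a standard set of output sizes. If this set is a geometric progression and every file is just rounded up to it, the leakage exceeds the optimum by at most $k$ bits. This rule ignores all frequencies and dependencies, and the bound allows the attacker's success probability to grow by a factor $2^k$.

We show that, unless P = NP, no polynomial-time algorithm for memoryless padding improves this worst-case guarantee by more than one bit *per session*. That one bit can be gained by a randomized scheme if sessions open with a dedicated landing file. In this case the best achievable factor for the attacker's success is exactly $2^{k-1}$, and the known exact solution for one request is the case $k=1$.

We also show that long sessions may admit a scheme leaking only $\varepsilon$ bits per request, while finding one that leaks less than $1-\varepsilon$ bits per request is NP-hard. Finally, an algorithm for Shannon leakage and fixed $k$ shows that this extreme gap needs an enormous number of distinct sizes, unless NP = RP.

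## II. Related Works

The closest work is that of Jain, Reed and Reiter [JRR24]. They consider memoryless schemes for dependent retrievals under the same multiplicative constraint, give an algorithm that bounds the observer's information gain, and evaluate it empirically. Backes, Doychev and Köpf [BDK13] give an earlier quantitative treatment of browsing sessions. Liu et al. [LWC+14] prove NP-hardness for a padding problem with an anonymity-set objective. We know of no earlier inapproximability result for the leakage of padded sessions.

When each secret has an arbitrary list of allowed outputs, designing a deterministic channel of minimum leakage is hard even for one request [AKM19, CFJ08]. In padding, the allowed outputs form an interval, and this is what makes the algorithms of [RR21, SPPP22] possible. Our main technical step, Proposition 9, forces intervals to behave like lists, even against randomized schemes. It uses the random increasing sequences of Gravin, Sun and Tang [GST22], and it is inspired by lower bounds for privately finding an interior point [BNSV15, ALMM19].

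The reduction starts from Label Cover [ALM+98, Raz98] and queries several provers, as in Feige's work [Fei98]. Its use of a random table follows Chor and Goldreich [CG88]. Geometric rounding is a familiar defense [NBL+19], and its guarantee is elementary. Ziv [Ziv85] proved an analogous per-sample bound for scalar quantization. Our last algorithm uses the replicable median of Impagliazzo, Lei, Pitassi and Sorrell [ILPS22].

## III. Problem formalization

Let $E$ be a set of files with positive integer sizes $|e|$, written in binary. Let $S$ be the set of sizes and $m=|S|$. Fix a rational $c>1$. A *padding scheme* $f$ gives each file $e$ a distribution $f(\cdot\mid e)$ on the integers in $[\,|e|,\,c|e|\,]$.

A *session* is a tuple $x\in E^k$. The secret is a random session $X$ with distribution $p$, and the attacker sees the *trace* $Y$, where
$$\mathbb P(Y=y\mid X=x)=\prod_{j=1}^k f(y_j\mid x_j).$$
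All schemes are thus memoryless. Logarithms are in base 2, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$.

### A. Leakage functions

Shannon leakage $\mathbb I_1(X;Y)$ is the mutual information. For $1<\alpha\le\infty$ we use Arimoto's leakage of order $\alpha$:
$$\mathbb I_\alpha(X;Y)=\frac{\alpha}{\alpha-1}\log\frac{V_\alpha(Y)}{\|p\|_\alpha},\qquad V_\alpha(Y)=\sum_y\big\|\mathbb P(X=\cdot\,,Y=y)\big\|_\alpha .$$
For $\alpha=\infty$ the leading factor is 1. This is Rényi-min leakage, and $V_\infty(Y)$ is the probability of guessing $X$ in one try [Smi09]. We write $\mathbb I_\alpha(f)$ for the leakage of the trace of $f$. Throughout, $\alpha\ge1$ is a fixed rational or $\infty$. We need two standard properties.

**Proposition 1.**

(a) *If $Y'$ is a function of $(Y,B)$ and $B$ takes at most $2^d$ values, then $\mathbb I_\alpha(X;Y')\le\mathbb I_\alpha(X;Y)+d$.*

(b) *If $X$ is uniform on its support and $Y$ takes at most $t$ values, then $\mathbb I_1(X;Y)\le\mathbb I_\alpha(X;Y)\le\log t$.*

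*Proof.* (a) For $\alpha=1$, use data processing and the chain rule. For $\alpha>1$, the triangle inequality gives $V_\alpha(Y')\le V_\alpha(Y,B)$. Fix $y$ and put $v_b=\mathbb P(X=\cdot\,,Y=y,B=b)$. By Hölder's inequality and nonnegativity,
$$\sum_b\|v_b\|_\alpha\le2^{d(1-1/\alpha)}\Big\|\sum_bv_b\Big\|_\alpha .$$
Summing over $y$ proves (a).

(b) The upper bound is (a) applied to a constant observation. For uniform $X$, the leakage $\mathbb I_\alpha$ equals Sibson's information of order $\alpha$, which is nondecreasing in $\alpha$ [Ver15]. ∎

As in [SPPP22, Proposition 1], lowering each output to the largest element of $S$ not exceeding it respects the constraints and cannot increase the leakage. Hence some optimal scheme has all its outputs in $S$.

### B. Variations of the padding problem

1. **POP (per-object padding).** The scheme must be deterministic. The least leakage is denoted by $\mathrm{POP}_\alpha$.
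2. **PRP (per-request padding).** The scheme may be randomized. The least leakage is denoted by $\mathrm{PRP}_\alpha$, so $\mathrm{PRP}_\alpha\le\mathrm{POP}_\alpha$.
3. **Rooted sessions.** A *landing file* is one that opens some session. An instance is *rooted* if no landing file occurs at a later position of any session. An HTML page followed by its scripts and images is the typical example.

### C. Specification and results

**Problem specification 2.**
*Input:* the files with their sizes, and the list of possible sessions with their rational probabilities.
*Desired output:* a padding scheme, deterministic in the case of POP, with the least leakage $\mathbb I_\alpha$.

**Theorem 3.** *A deterministic scheme with leakage at most $\mathrm{PRP}_\alpha+k$ can be computed in polynomial time. For rooted instances, a randomized scheme with leakage at most $\mathrm{PRP}_\alpha+k-1+\eta$ can be computed in polynomial time. Here $\eta>0$ is any fixed number, and $\eta=0$ is allowed when $\alpha=\infty$.*

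Our main result is the matching lower bound.

**Theorem 4.** *Fix $k\ge2$, a rational $c>1$ and $0<\varepsilon<1$. Given a rooted instance with equally likely sessions and an integer $n_0$, it is NP-hard to distinguish between the following cases:*

- *$\mathrm{POP}_\alpha\le\log n_0+1$ for all $\alpha\in[1,\infty]$;*
- *$\mathrm{PRP}_\alpha\ge\log n_0+k-\varepsilon$ for all $\alpha\in[1,\infty]$.*

For fixed $k$, the leakage of a given scheme can be evaluated in polynomial time to any fixed accuracy. So, unless P = NP, no polynomial-time algorithm has an additive guarantee smaller than $k-1$. This holds even if it may return a randomized scheme and is compared only with deterministic ones. The approximation threshold is therefore exactly $k-1$ for rooted PRP, and between $k-1$ and $k$ for the other variations.

The sizes in Theorem 4 span an exponential range. For long sessions, a fixed set of sizes suffices.

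**Theorem 5.** *For every rational $c>1$ and $0<\varepsilon<1/2$, there are $k_0$ and a finite set $S_0$ with $\max S_0\le c^2\min S_0$ such that the following holds for each fixed $k\ge k_0$. For rooted instances with equally likely sessions and sizes in $S_0$, it is NP-hard to distinguish between the following cases:*

- *$\mathrm{POP}_\alpha\le\varepsilon k$ for all $\alpha\in[1,\infty]$;*
- *$\mathrm{PRP}_\alpha\ge(1-\varepsilon)k$ for all $\alpha\in[1,\infty]$.*

**Theorem 6.** *Fix $k$ and $\varepsilon>0$. A randomized polynomial-time algorithm returns, with probability at least $2/3$, a deterministic scheme $f$ with*
$$\mathbb I_1(f)\le2^{O(\log^*m)}\cdot\mathrm{PRP}_1+\varepsilon k .$$
*Here $\log^*$ is the iterated logarithm, and the implied constant depends only on $\varepsilon$.*

## IV. Algorithms (and proofs)

Table I lists the three algorithms. The first two prove Theorem 3, and the third is given in Section VI.

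| Algorithm | Output | Applies to | Leakage at most |
|---|---|---|---|
| `PopGrid` | deterministic | all instances | $\mathrm{PRP}_\alpha+k$ |
| `PrpRoot` | randomized | rooted instances | $\mathrm{PRP}_\alpha+k-1+\eta$ |
| `PopRep` | deterministic | fixed $k$, $\alpha=1$ | $2^{O(\log^*m)}\mathrm{PRP}_1+\varepsilon k$ |

*Table I. Guarantees of the algorithms.*

### A. `PopGrid`

Let $g_0=0$ and $g_{i+1}=\lfloor c(g_i+1)\rfloor$. The algorithm pads $e$ to $\mathrm{Grid}(e)$, the least $g_i\ge|e|$. This is allowed, because $g_i<|e|$ implies $g_{i+1}\le c|e|$.

**Observation 7.** *Among the files that can be padded to a given size $y$, the function $\mathrm{Grid}$ takes at most two values. Consequently, for any scheme, replacing $Y_j$ by $\mathrm{Grid}(X_j)$ at $d$ fixed positions increases the leakage by at most $d$.*

*Proof.* If $|e|\le g_i$ and $|e'|>g_{i+1}$, then $|e'|>c(g_i+1)>c|e|$, so $e$ and $e'$ have no common output. Files with a common output therefore have equal or consecutive grid values. Thus $Y_j$ and one more bit determine $\mathrm{Grid}(X_j)$, and Proposition 1(a) applies. ∎

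Taking an optimal scheme and $d=k$ proves the first part of Theorem 3.

### B. `PrpRoot`

On a rooted instance, pad every file other than the landing files by $\mathrm{Grid}$. For landing files $e$, treat the probabilities $f(s\mid e)$ with $s\in S\cap[\,|e|,c|e|\,]$ as variables. Each session $x$ now has at most $m$ traces, and
$$\mathbb P\big(X=x,\ Y=(s,\mathrm{Grid}(x_2),\dots,\mathrm{Grid}(x_k))\big)=p(x)f(s\mid x_1)$$
is linear in the variables. Minimizing $V_\infty$ is a linear program of polynomial size. The functions $V_\alpha$ and $\mathbb I_1$ are convex, so they can be minimized to inverse-polynomial additive error in polynomial time [GLS88]. This accuracy suffices, since $V_\alpha\ge\max_xp(x)$.

One feasible choice copies an optimal PRP scheme on the landing files. By Observation 7 with $d=k-1$, it leaks at most $\mathrm{PRP}_\alpha+k-1$. This completes the proof of Theorem 3. ∎

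## V. Hardness (and proofs)

We construct requests that each give away one bit of the session, however they are padded. A scheme can then save only by making different requests give away the *same* bit. Doing so will require a good solution of a Label Cover instance.

### A. Making intervals behave like lists

A *gadget* with parameters $L,q$ is built from positive integers $z_1<\dots<z_q\le cz_1$ for which every $z_i/c$ is an integer. For example, take $q$ consecutive large multiples of the numerator of $c$. The gadget has two files for each $L$-element set $T\subseteq[q]$:
$$|(T,0)|=z_{\max T}/c,\qquad|(T,1)|=z_{\min T}.$$
Both can be padded to $z_i$ for every $i\in T$. The first cannot be padded above $z_{\max T}$, and the second cannot be padded below $z_{\min T}$.

A *frame* is an increasing sequence in $[q]$,
$$\varphi(1,0)<\varphi(1,1)<\varphi(2,0)<\dots<\varphi(L,1).$$
For $w\in\{0,1\}^L$, let $\varphi[w]=\{\varphi(\lambda,w_\lambda):\lambda\in[L]\}$. A *claim* about the pair $(w,b)\in\{0,1\}^L\times\{0,1\}$ is a statement "$b=\beta$" or "$w_\lambda=\beta$", where $\beta\in\{0,1\}$.

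Suppose that the file $(\varphi[w],b)$ is padded to $z_{\varphi(\lambda,w_\lambda)}$ for a fixed $\lambda$. Then an observer who knows $\varphi$ learns $w_\lambda$. A scheme could try to avoid this by using other sizes, or by randomizing. We show that neither helps.

**Lemma 8** ([GST22, Lemma 2.4]). *For all $N$ and $\eta>0$, there are $q$ and a random sequence $\xi_1<\dots<\xi_N$ in $[q]$ with the following property. For any $A,A'\subseteq[N]$ of equal size, the laws of $\xi_A=\{\xi_x:x\in A\}$ and $\xi_{A'}$ are at total variation distance at most $\eta$.*

**Proposition 9.** *For all $L\ge1$ and $\delta>0$, there are $q$ and a finite list $\Phi$ of frames, with repetitions allowed, such that the following holds. For every gadget with parameters $L,q$ and every scheme $f$ on it, one can assign a claim to each pair $(\varphi,y)$ so that, for every $(w,b)$, the claim is false with probability at most $\delta$ when $\varphi$ is uniform in $\Phi$ and $y\sim f(\cdot\mid\varphi[w],b)$.*

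*Proof.* Put $D=2^{L+1}$, $I_\varphi=[z_{\varphi(1,0)},z_{\varphi(L,1)}]$ and
$$\theta_\varphi(y)=\min_{\lambda,\beta}\ \max\big\{f(y\mid\varphi[w],b):\ w_\lambda\ne\beta,\ b\in\{0,1\}\big\}.$$
If $y$ lies below $I_\varphi$, claim "$b=0$". If it lies above, claim "$b=1$". These claims are never false. If $y\in I_\varphi$, claim "$w_\lambda=\beta$" for a pair $(\lambda,\beta)$ attaining the minimum. For fixed $\varphi,w,b$, the probability of a false claim is at most
$$\mathrm{err}(\varphi)=\sum_{y\in I_\varphi}\theta_\varphi(y)\le D.$$
We construct a random frame, whose law depends only on $L$ and $\delta$, with $\mathbb E\,\mathrm{err}(\varphi)\le\delta/2$. Since $\mathrm{err}\le D$, a sufficiently close rational approximation of this law gives the list $\Phi$.

*The random frame.* Let $K$ be large, and take $q$ and $\xi$ from Lemma 8 with $N=2LK^2$ and $\eta=1/K$. Cut $[N]$ into $K$ consecutive *segments*. Cut each segment into $2L$ consecutive *blocks* of $K$ indices, named $(1,0),(1,1),\dots,(L,1)$ from left to right. Independently of $\xi$, choose a uniform segment $i$, and an independent uniform index $x_{\lambda\beta}$ in each of its blocks. Set $\varphi(\lambda,\beta)=\xi_{x_{\lambda\beta}}$.

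*Step 1: moving one block changes little.* Fix $b$. For an $L$-element set $A\subseteq[N]$ and $t\in(0,1]$, define
$$F_A(\xi,y,t)=\mathbf 1\{t\le f(y\mid\xi_A,b)\}.$$
We use the inner product $\langle F,F'\rangle=\mathbb E_\xi\sum_y\int_0^1FF'\,dt$. Then $\|F_A\|=1$ and
$$\langle F_A,F_{A'}\rangle=\mathbb E_\xi\sum_y\min\{f(y\mid\xi_A,b),f(y\mid\xi_{A'},b)\}.\tag{V.1}$$
For an increasing sequence of blocks $\mathbf B=(B_1,\dots,B_L)$, let $F_{\mathbf B}$ be the average of $F_A$ over the sets $A$ with one index in each block. Suppose that $\mathbf B'$ is also increasing and differs from $\mathbf B$ only in position $\lambda$. We show that
$$\|F_{\mathbf B}-F_{\mathbf B'}\|\le2/\sqrt K.\tag{V.2}$$

Fix the set $A_0$ of indices chosen in the other $L-1$ blocks, and write $G_x=F_{A_0\cup\{x\}}$. Any distinct $x,x'\in B_\lambda\cup B'_\lambda$ occupy ranks $\lambda$ and $\lambda+1$ in $A_0\cup\{x,x'\}$. By (V.1), $\langle G_x,G_{x'}\rangle$ is the expectation of a $[0,1]$-valued function of $\xi_{A_0\cup\{x,x'\}}$, and this function is the same for all such pairs. By Lemma 8, all these inner products lie in an interval $[\gamma,\gamma+1/K]$ with $\gamma\ge0$. Expanding the square gives
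$$\Big\|\frac1K\sum_{x\in B_\lambda}G_x-\frac1K\sum_{x\in B'_\lambda}G_x\Big\|^2\le2\Big(\frac1K+\gamma+\frac1K\Big)-2\gamma=\frac4K .$$
Averaging over $A_0$ and using the triangle inequality proves (V.2).

*Step 2: outputs near the frame are spread thinly.* Let $F_i^{w,b}$ be $F_{\mathbf B}$ for the blocks $(1,w_1),\dots,(L,w_L)$ of segment $i$. Move these blocks to segment $K$ one at a time, starting with the rightmost. The sequence stays increasing, so (V.2) gives
$$\|F_i^{w,b}-F_K^{w,b}\|\le2L/\sqrt K.$$
Let $H_i$ be the smallest interval containing $z_{\xi_x}$ for all $x$ in segment $i$. For each $\xi$, the intervals $H_1,\dots,H_K$ are disjoint. Since $\|F_K^{w,b}\|\le1$, we obtain
$$\frac1K\sum_i\big\|F_i^{w,b}\mathbf 1_{y\in H_i}\big\|^2\le\frac{8L^2}K+\frac2K\sum_i\big\|F_K^{w,b}\mathbf 1_{y\in H_i}\big\|^2\le\frac{10L^2}K.\tag{V.3}$$

*Step 3: bounding the error.* Fix $\xi,i,y,t$, and let $W=\sum_{w,b}F_i^{w,b}(\xi,y,t)$. In the product of the $2L$ blocks of segment $i$, let $\Omega$ be the set of choices $(x_{\lambda\beta})$ for which $\theta_\varphi(y)\ge t$. For every $(\lambda,\beta)$, it is contained in
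$$\Omega_{\lambda\beta}=\big\{x:\ f(y\mid\varphi[w],b)\ge t\text{ for some }(w,b)\text{ with }w_\lambda\ne\beta\big\}.$$
By the union bound, $\Omega_{\lambda\beta}$ has density at most $W$. Membership in it does not depend on $x_{\lambda\beta}$. So $\Omega$, and each of its $2L$ projections along a coordinate, has density at most $W$.

The Loomis–Whitney inequality [LW49] states that, for a subset of a product of $d$ finite sets, the $(d-1)$-th power of its density is at most the product of the densities of these projections. Hence, for every $\zeta>0$,
$$\mathrm{density}(\Omega)\le\min\{W,\,W^{1+1/(2L-1)}\}\le\zeta W+\zeta^{1-2L}W^2 .$$
For the last inequality, consider separately $W\le\zeta^{2L-1}$ and $W>\zeta^{2L-1}$.

Now integrate over $t$, sum over $y\in H_i\supseteq I_\varphi$, and average over $\xi$ and $i$. The total of $W$ is at most $D$. Moreover $W^2\le D\sum_{w,b}(F_i^{w,b})^2$, so (V.3) yields
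$$\mathbb E\,\mathrm{err}(\varphi)\le\zeta D+\zeta^{1-2L}D^2\cdot\frac{10L^2}K .$$
Taking $\zeta=\delta/(4D)$ and then $K$ large finishes the proof. ∎

### B. Sites and pages

A Label Cover instance is a bipartite graph on $U\cup V$, in which all vertices of $V$ have the same degree, with a surjection $\pi_{uv}:[L]\to[L']$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Lemma 10** ([ALM+98, Raz98], with the regular formulas of [Fei98]). *For every $\tau>0$, there are $L,L'$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\tau$.*

Given such an instance and $\delta>0$, take $q$ and $\Phi$ from Proposition 9, and let $\Gamma=\Phi\times\{0,1\}^L$. Fix $r\ge2$. A random *site* $\sigma$ consists of:

- a uniform vertex $v\in V$ and independent uniform neighbors $u_1,\dots,u_r$ of $v$;
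- *addresses* $a_1,\dots,a_r$, which are jointly independent of $(u_1,\dots,u_r)$ given $v$, and each of which on its own is independent of $v$;
- *keys* $\kappa_j=(\varphi_j,\mu^j)\in\Gamma$ for $j\in[r]$.

The laws of the addresses and keys will be specified later. We call the keys *ideal* if $(\kappa_1,\dots,\kappa_r)$ is uniform in $\Gamma^r$ and independent of the rest of the site.

A *page* is a uniform string $P=(\omega,b)\in\{0,1\}^{L'}\times\{0,1\}^r$, independent of the site. The server holds a separate copy of the gadget for each possible name $(j,u,a)$. Visiting page $P$ of site $\sigma$ makes $r$ requests. Request $j$ is for the file
$$(\varphi_j[w^j],\,b_j)\ \text{ of copy }(j,u_j,a_j),\qquad\text{where }w^j_\lambda=\mu^j_\lambda\oplus\omega_{\pi_{u_jv}(\lambda)}.\tag{V.4}$$
Since the maps $\pi_{uv}$ are surjective, different pages of a site make different tuples of requests.

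**Observation 11.** *If the Label Cover instance has value $1$, there is a deterministic scheme, using only the sizes $z_i$ of each copy, under which each site has at most two traces.*

*Proof.* Let $\ell$ satisfy all edges. In copy $(j,u,a)$, pad $(T,b)$ to $z_i$, where $i$ is the $\ell(u)$-th smallest element of $T$. For request $j$ this element is
$$\varphi_j\big(\ell(u_j),\ \mu^j_{\ell(u_j)}\oplus\omega_{\ell(v)}\big).$$
So the trace depends on the page only through the bit $\omega_{\ell(v)}$. ∎

Now take an arbitrary scheme, and apply Proposition 9 to each copy. Given the site, the output $Y_j$ yields a claim about $(w^j,b_j)$. By (V.4), this is a claim about one bit of the page, because "$w^j_\lambda=\beta$" is equivalent to "$\omega_{\pi_{u_jv}(\lambda)}=\beta\oplus\mu^j_\lambda$". There are two kinds of *bad events*:

- for $j\in[r]$, claim $j$ is false;
- for $j<j'$ and $\lambda'\in[L']$, claims $j$ and $j'$ both concern $\omega_{\lambda'}$.

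**Observation 12.** *If the probabilities of the bad events sum to at most $\Delta\le1/2$, then $\mathbb I_1(P;Y\mid\sigma)\ge(1-\Delta)r-h(\Delta)$.*

*Proof.* The event that all $r$ claims are true and concern distinct bits is determined by $(\sigma,Y,P)$. It has some probability $g\ge1-\Delta$. If $P$ is replaced by an independent uniform page, its probability is at most $2^{-r}$. The relative entropy of the true law of $(\sigma,Y,P)$ with respect to the modified law is $\mathbb I_1(P;Y\mid\sigma)$. By data processing, it is at least $gr-h(g)$. ∎

**Proposition 13.** *If the Label Cover instance has value at most $\tau$ and the keys are ideal, then the probabilities of the bad events sum to at most $r\delta+\binom r2\tau$.*

*Proof.* The frame $\varphi_j$ is uniform and independent of $(u_j,a_j,w^j,b_j)$. By Proposition 9, claim $j$ is false with probability at most $\delta$.

Let $\lambda_j\in[L]$ be the coordinate of $w^j$ named by claim $j$, and put $\lambda_j=1$ if the claim concerns $b_j$. It suffices to show, for $j\ne j'$, that
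$$\mathbb P\big(\pi_{u_jv}(\lambda_j)=\pi_{u_{j'}v}(\lambda_{j'})\big)\le\tau.\tag{V.5}$$
Condition on $v$, the neighbors, the addresses and $\omega$. Because of the masks $\mu^j$, the $r$ triples $(\varphi_j,w^j,b_j)$ are still independent and uniform. Hence the $\lambda_j$ are independent, and $\lambda_j$ has a law $\nu_{j,u_j,a_j}$ that depends only on the name of its copy.

Fix a possible value $a$ of $a_j$, and build a random labeling as follows. For each $u\in U$, draw $\ell(u)\sim\nu_{j,u,a}$. Independently, for each $v\in V$, draw $(u',a')$ from the law of $(u_{j'},a_{j'})$ given $v$ and $a_j=a$. Then draw $\lambda\sim\nu_{j',u',a'}$ and put $\ell(v)=\pi_{u'v}(\lambda)$.

Given $a_j=a$, the edge $u_jv$ is uniform, and $(u_{j'},a_{j'})$ is independent of $u_j$ given $v$. So the probability in (V.5), conditioned on $a_j=a$, equals the expected fraction of edges satisfied by $\ell$. This is at most $\tau$. ∎

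### C. Sessions of every length

For Theorem 4, the trace must identify the site, keys included. At the same time, no single copy of the gadget may be able to exploit the keys. We achieve both by reading the keys from a table indexed by all the addresses together.

**Observation 14.** *For $k\ge2$, a finite set $\Gamma$ and $\eta>0$, there are $N$ and a map $G:[N]^k\to\Gamma^k$ such that, for all functions $A_j:[N]\times\Gamma\to[0,1]$,*
$$\Big|\,\mathbb E_i\prod_jA_j\big(i_j,G(i)_j\big)-\mathbb E_{i,\kappa}\prod_jA_j(i_j,\kappa_j)\Big|\le\eta,$$
*where $i\in[N]^k$ and $\kappa\in\Gamma^k$ are uniform and independent.*

*Proof.* The difference is the sum, over $\kappa\in\Gamma^k$, of
$$\mathbb E_i\big(\mathbf 1\{G(i)=\kappa\}-|\Gamma|^{-k}\big)\prod_jA_j(i_j,\kappa_j).$$
Each term is linear in each vector $A_j(\cdot,\kappa_j)$, so its absolute value is maximized at one of the $2^{kN}$ choices of $0/1$ vectors. Choose $G$ uniformly at random and put $\eta'=\eta|\Gamma|^{-k}$. For fixed $\kappa$ and fixed vectors, Hoeffding's inequality shows that the term exceeds $\eta'$ in absolute value with probability at most $2\exp(-2\eta'^2N^k)$. Since $k\ge2$, a union bound succeeds for large $N$. ∎

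*Proof of Theorem 4.* Let $r=k$. Choose $0<\Delta\le1/2$ with $\Delta k+h(\Delta)\le\varepsilon$. Choose $\delta,\tau>0$ with $k\delta+\binom k2\tau\le\Delta/2$. These determine $L,L',q$ and $\Gamma$. Take $N$ and $G$ from Observation 14 with $\eta=\Delta/(2k+2k^2L')$. All these objects are independent of the Label Cover instance.

*Construction.* Identify $V$ with the integers modulo $|V|$. The addresses are $a_j=(d_j,i_j)$. Here $(d_1,\dots,d_k)$ is uniform subject to $d_1+\dots+d_k=v$, and $i\in[N]^k$ is uniform and independent of everything else. As $k\ge2$, each address on its own is independent of $v$. The keys are $\kappa=G(i)$. The possible sites are equally likely, and their number $n_0$ is polynomial. A session is one visit to a random page of a random site.

All possible outputs of a gadget lie in $[z_1/c,\,c^2z_1]$. Multiply the sizes of different copies by different powers of an integer greater than $c^3$. Each copy remains a gadget, and the sizes have polynomially many bits. Under any scheme, $Y_j$ now identifies the copy $(j,u_j,a_j)$. The trace therefore determines $v$, the keys, and the whole site.

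In particular, different pairs $(\sigma,P)$ give different sessions, so the sessions are equally likely. The instance is rooted, because copy $(j,u,a)$ is used only at position $j$.

*Value $1$.* By Observation 11, some deterministic scheme has at most $2n_0$ traces. Proposition 1(b) gives $\mathrm{POP}_\alpha\le\log n_0+1$.

*Value at most $\tau$.* Fix any scheme, and condition on $v$, the $u_j$, the $d_j$ and $P$. The requests are padded independently. So the probability of any one bad event, given $i$ and the keys, has the form $\prod_jA_j(i_j,\kappa_j)$ with $0\le A_j\le1$. By Observation 14, its probability differs by at most $\eta$ from its probability under ideal keys.

There are at most $k+k^2L'$ bad events. By Proposition 13, their probabilities sum to at most $\Delta/2+\Delta/2$. Since $Y$ determines $\sigma$, Proposition 1(b) and Observation 12 give
$$\mathbb I_\alpha(X;Y)\ge\mathbb I_1(X;Y)=\log n_0+\mathbb I_1(P;Y\mid\sigma)\ge\log n_0+k-\varepsilon .$$
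The theorem follows from Lemma 10. ∎

### D. Long sessions with a fixed set of sizes

*Proof of Theorem 5.* Let $r=\lceil2/\varepsilon\rceil$. Use constant addresses and ideal keys. By Observation 12 and Proposition 13, we can fix $\delta$ and $\tau$ so that, when the value is at most $\tau$, every scheme has $\mathbb I_1(P;Y\mid\sigma)\ge r-1$ for one page. Build all copies from the same numbers $z_1,\dots,z_q$, and let $S_0=\{z_i,\,z_i/c:i\in[q]\}$. This set depends only on $c$ and $\varepsilon$.

Give each site its own landing file, and add one filler file, all of size $z_1$. Repeated entries of $\Phi$ are regarded as giving different sites. Put $M=\lfloor(k-1)/r\rfloor$. A session requests the landing file of a random site, visits $M$ independent pages of that site, and then requests the filler until it has length $k$. The instance is rooted, its sessions are equally likely, and it has polynomial size for fixed $k$.

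If the value is $1$, use the scheme of Observation 11 and leave the new files unpadded. A trace is determined by the site's two possible page traces, for which there are at most $q^{2r}$ choices, and by one bit per page. Hence
$$\mathrm{POP}_\alpha\le M+2r\log q\le\varepsilon k/2+2r\log q .$$
Suppose instead that the value is at most $\tau$. Given the site, the $M$ pairs formed by a page and its trace are independent, so their conditional mutual informations add. Hence
$$\mathrm{PRP}_\alpha\ge\mathrm{PRP}_1\ge M(r-1)\ge(1-\varepsilon/2)k-r .$$
Since $r$ and $q$ do not depend on $k$, both required bounds hold for all large $k$. ∎

In either case, a server that remembers the landing file can leak at most $\varepsilon k$ on these instances. It knows the site, so it can choose a label for $v$ and matching labels for $u_1,\dots,u_r$. Thus memorylessness alone can cost $(1-2\varepsilon)k$ bits, regardless of computing power.

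## VI. An algorithm for further minimization

The number $q$ in Lemma 8 is a tower of exponentials. We now prove Theorem 6, which shows that Theorem 5 cannot hold with a moderate number of sizes. The algorithm `PopRep` solves a convex relaxation and rounds it with the following tool.

**Lemma 15** ([ILPS22, Theorem 4.2]). *For every fixed $\rho>0$, there is a polynomial-time algorithm $\mathrm{Med}$ that receives a random seed and $t=2^{O(\log^*m)}$ independent samples from any distribution on an ordered set of $m$ elements, and has these properties:*

- *two runs with the same seed and independent samples agree with probability at least $1-\rho$;*
- *with probability at least $1-\rho$, the output lies between the least and greatest elements of the support, inclusive.*

The cited algorithm returns an approximate median, which lies in this range. Its success probability can be raised from $2/3$ to $1-\rho$ by taking the median of $O(\log(1/\rho))$ independent runs, each with a correspondingly smaller disagreement probability.

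*Proof of Theorem 6.* Fix $0<\delta\le1/6$ with $h(\delta)+\delta+h(3\delta)\le\varepsilon/4$. Take $t$ from Lemma 15 with $\rho=\delta^2/12$.

*Relaxation.* The variables are a scheme $f_0$ with outputs in $S$ and, for each session $x$, a distribution $Q(\cdot\mid x)$ on $S^k$. We require the $j$-th marginal of $Q(\cdot\mid x)$ to be $f_0(\cdot\mid x_j)$, and we minimize the Shannon leakage of $Q$. For fixed $k$ this is a convex program of polynomial size. The product channel of an optimal scheme is feasible. So we can find a feasible solution with leakage $I^*\le\mathrm{PRP}_1+\varepsilon/(4t)$.

*Rounding.* Draw one seed for all files. For each $e$, run $\mathrm{Med}$ repeatedly with this seed on samples from $f_0(\cdot\mid e)$. Polynomially many runs estimate all output probabilities within $\delta$, with probability at least $5/6$. Call $e$ *settled* if some size allowed for $e$ has estimated probability at least $1-2\delta$, and let $f(e)$ be that size. Otherwise let $f(e)=\mathrm{Grid}(e)$.

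*Most requests are settled.* Given the seed, let $q_e$ be the largest true output probability of a size allowed for $e$. Two runs agree on an allowed size with probability at least $1-2\rho$, so $\mathbb E\,q_e\ge1-2\rho$. By Markov's inequality, $\mathbb P(q_e<1-\delta)\le\delta/6$.

Give $e$ the weight $\frac1k\sum_j\mathbb P(X_j=e)$. By Markov's inequality again, the files with $q_e<1-\delta$ have total weight at most $\delta$, with probability at least $5/6$. So, with probability at least $2/3$, both of the following hold:

- the unsettled files have total weight at most $\delta$;
- for every settled $e$, $\mathrm{Med}$ returns $f(e)$ with probability at least $1-3\delta$.

Fix such an outcome. Let $Z=(f(X_1),\dots,f(X_k))$, so that $\mathbb I_1(f)=\mathbb H(Z)$.

*Recovering most of $Z$.* Given $X$, draw $Y^1,\dots,Y^t$ independently from $Q(\cdot\mid X)$. Together they have mutual information at most $tI^*$ with $X$.

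Let $B_j$ be a blank symbol if $X_j$ is settled. Otherwise let it be the bit that determines $\mathrm{Grid}(X_j)$ from $Y_j^1$, as in Observation 7. By concavity, $\mathbb H(B)\le k(h(\delta)+\delta)$.

Estimate $Z_j$ by $\mathrm{Med}(Y_j^1,\dots,Y_j^t)$ if $B_j$ is blank, and by the indicated grid value otherwise. Let $J$ be the set of positions where the estimate is right. Then $\mathbb P(j\notin J\mid X)\le3\delta$ for every $j$, so $\mathbb H(J)\le kh(3\delta)$. The pair $(J,Z_J)$ is a function of $(Y^1,\dots,Y^t,B,J)$. Therefore
$$\mathbb I_1(Z;J,Z_J)\le tI^*+\varepsilon k/4.\tag{VI.1}$$

*The remaining positions.* We adapt the chain-rule proof of Shearer's inequality. Put $\iota_j(z)=-\log\mathbb P(Z_j=z_j\mid Z_{<j}=z_{<j})$. Given $(J,Z_J)$, one can fill the missing positions from left to right using these conditional distributions, defined arbitrarily after impossible prefixes. This procedure gives the true $Z$ probability $\prod_{j\notin J}2^{-\iota_j(Z)}$. By Gibbs' inequality,
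$$\mathbb H(Z\mid J,Z_J)\le\mathbb E\sum_{j\notin J}\iota_j(Z)\le3\delta\sum_j\mathbb E\,\iota_j(Z)\le\tfrac12\mathbb H(Z).\tag{VI.2}$$
The middle step holds because $\iota_j(Z)$ is a nonnegative function of $X$. Adding (VI.1) and (VI.2) gives
$$\mathbb H(Z)\le2tI^*+\varepsilon k/2\le2t\cdot\mathrm{PRP}_1+\varepsilon k.\qquad∎$$

Apply this algorithm, with additive term $k/4$, to the instances of Theorem 5. It distinguishes the two cases whenever $2t\varepsilon+1/4<1-\varepsilon$. Unless NP = RP, any set $S_0$ for which Theorem 5 holds must therefore satisfy $\log^*|S_0|=\Omega(\log(1/\varepsilon))$ as $\varepsilon\to0$.

## VII. Future Work

For POP, and for PRP on unrooted instances, we have located the threshold only between $k-1$ and $k$ bits. The argument behind `PrpRoot` needs both randomization and a position whose files are used nowhere else.

Our hard instances are far larger than real datasets, and they do not rule out good performance on such data. It would be useful to know whether the additive threshold drops substantially for moderate $m$, and whether Theorem 6 has an analogue for Rényi-min leakage.

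Lastly, the requests in our sessions all depend on one common site. We leave open the threshold for long sessions generated by a first-order Markov chain on the files.

## VIII. Conclusion

Unless P = NP, the efficient optimal algorithms for one request cannot be extended to memoryless padding of dependent requests, even for two requests. For sessions of fixed length $k$, the least worst-case loss of a polynomial-time algorithm lies between $k-1$ and $k$ bits, for every Rényi order from Shannon to Rényi-min. For randomized padding of rooted sessions, the threshold is exactly $k-1$ bits. A geometric grid, which servers can adopt without any knowledge of their traffic, thus has a guarantee within one bit per session of the best efficiently achievable one.
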